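\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}

\title[Coupled Smoothing and Momentum]{Global and Local Convergence of Coupled
Smoothing and Momentum: Short Proofs and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani state two theorems for an
accelerated smoothing method whose smoothing parameter is tied to the momentum:
a global $\mathcal O(1/\eps)$ complexity bound and a local linear rate. We obtain
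the global bound from one telescoping inequality. The proof gives their exact
constant whenever the smoothing parameter varies during the run. When the
parameter is constant, their iteration count can be too small, and we prove the
bound with an extra factor $\sqrt2$. The local theorem cannot be proved at full
strength, because it is false: on a scalar problem satisfying its hypotheses,
every run started near the minimizer stays a fixed distance away from it. We
prove its conclusion by a short induction under two conditions, one on each term
of the objective, and show that neither can be dropped.
\end{abstract}

\maketitle

\section{Introduction}

Robust regression, image restoration and sparse control often lead to an objective
with two nonsmooth terms, each of which has a cheap proximal map. A common
approach is to smooth one term and run an accelerated method, reducing the
smoothing parameter along the way.

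\textbf{Motivating example.}
Minimize $9|x|-8x$ by smoothing the first term, starting at the minimizer $x=0$.
A proximal gradient step with smoothing parameter and stepsize $\mu$ moves to
$8\mu$, whereas a step back towards the origin has length at most $2\mu$. The
method thus creates an error that later steps must remove, and they may be unable
to do so if the parameter falls too quickly.

We study this tradeoff for the problem
\begin{equation}\label{eq:problem}
 F^*=\min_{x\in\R^n}F(x),\qquad F=f+h,
\end{equation}
where $f$ is convex and $L$-Lipschitz, $h$ is proper, closed and convex, and a
minimizer $x^*$ exists. Nesterov~\cite{N05} reaches accuracy $\eps$ in
$\mathcal O(1/\eps)$ iterations with a fixed smoothing parameter. Bo\c t and
Hendrich~\cite{BH} let the parameter decrease at the cost of a logarithm, which is
removed by Tran-Dinh~\cite{TD} and by Bo\c t and B\"ohm~\cite{BB}. Under an error
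bound, restarting with smaller parameters gives faster rates~\cite{XYLY}.

Our subject is the method of Rahimi Baghbadorani, Grammatico and Mohajerin
Esfahani~\cite{RGM}, in which the parameter decreases geometrically until it meets
a floor $c\ge0$. Their Theorem~3.3 is a global complexity bound for $c=\eps/L^2$.
Their Theorem~3.4 asserts local linear convergence for $c=0$ when $f$ is
$\infty$-locally strongly convex at $x^*$. Table~\ref{tab} records what we prove
about each statement.

\begin{table}[ht]
\centering\small
\caption{The two main theorems of \cite{RGM}.}\label{tab}
\begin{tabular}{llll}
\toprule
Statement & Regime & True as printed & Proved here\\
\midrule
Global bound & $\mu_1\ge2c$ & yes & the printed statement\\
Global bound & $\mu_1<2c$ & no (Appendix~\ref{app}) & the bound with a factor $\sqrt2$\\
Local linear rate & $c=0$ & no (Section~\ref{sec:examples}) & the rate under conditions on $f$ and $h$\\
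\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=8mm,itemsep=1mm]
\item \textbf{A short proof of the global bound.}
One estimate, valid for every nonincreasing smoothing sequence, yields
Theorem~\ref{thm:global}. The Lyapunov function does not depend on the coupling
rule, and the run is not divided into phases.
\item \textbf{Failure of the local theorem.}
Proposition~\ref{prop:stall} refutes \cite[Theorem~3.4]{RGM} for every choice of
the initial parameters.
\item \textbf{A valid local theorem.}
Theorem~\ref{thm:local} gives the claimed conclusion for the same algorithm when
$f$ grows with order less than two and $h$ has a small enough subgradient at
$x^*$. It therefore falls short of the generality claimed in~\cite{RGM}.
\end{enumerate}

\textbf{Roadmap.}
Section~\ref{sec:art} collects the facts about smoothing that we need.
Section~\ref{sec:main} contains the algorithm and the two theorems, and
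Section~\ref{sec:proofs} proves the two supporting lemmas. The counterexamples are
in Section~\ref{sec:examples} and Appendix~\ref{app}. No result of~\cite{RGM} is
used.

\textbf{Notation.}
The norm is Euclidean, and $\prox_{\mu f}(x)$ is the minimizer of
$f+\|\cdot-x\|^2/(2\mu)$. This map is nonexpansive, and $p=\prox_{\mu f}(x)$
exactly when $(x-p)/\mu\in\partial f(p)$. As in~\cite{RGM}, $f$ is
\emph{$\infty$-locally strongly convex} at $x^*$ if, for each $\rho>0$, the
function $f-\rho\|\cdot\|^2$ is convex on some ball around $x^*$.

\section{State of the Art on Smoothing}\label{sec:art}

The Moreau envelope of $f$ is the convex function
\begin{equation}\label{eq:moreau}
 f_\mu(x)=\min_{p}\Big\{f(p)+\frac1{2\mu}\|x-p\|^2\Big\}.
\end{equation}
Since $x-\mu\nabla f_\mu(x)=\prox_{\mu f}(x)$, a proximal gradient step of size
$\mu$ on $f_\mu+h$ is the composition $\prox_{\mu h}\circ\prox_{\mu f}$; see
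\cite{BCR} for this classical viewpoint. The envelope lies below $f$ and rises as
$\mu$ decreases, which is inconvenient in a descent argument. Adding a constant
reverses both properties. We therefore measure progress by the \emph{shifted gap}
\[
 \Phi_\mu=f_\mu+h-F^*+\frac{\mu L^2}{2}.
\]
Shifts of this kind are used for general smoothing functions by Bian and
Chen~\cite{BC} and, with momentum, in \cite{WB,ZYLZ}.

\begin{lemma}[Shifted gap]\label{lem:gap}
For $\mu>0$, the convex function $\Phi_\mu$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=9mm]
\item \textbf{Bounds:} $\Phi_\mu\ge F-F^*\ge0$ and $\Phi_\mu(x^*)\le\mu L^2/2$.
\item \textbf{Monotonicity:} $\Phi_\mu\le\Phi_\nu$ whenever $\mu\le\nu$.
\item \textbf{One step:} if $y=\prox_{\mu h}(\prox_{\mu f}(x))$, then for all $z$,
\[
 2\mu\Phi_\mu(y)+\|y-z\|^2\le2\mu\Phi_\mu(z)+\|x-z\|^2 .
\]
\end{enumerate}
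\end{lemma}

These facts are standard, and (iii) is the proximal gradient inequality of Beck and
Teboulle~\cite{BT}. Section~\ref{sec:proofs} derives them directly from
\eqref{eq:moreau}.

\section{Algorithm and Convergence Analysis}\label{sec:main}

\subsection{Algorithm and main results}

Given $\beta_0>0$ and $y_1=x_1$, Algorithm~1 of~\cite{RGM} sets
$\beta_{k+1}=\frac12+\sqrt{\frac14+\beta_k^2}$ for $k\ge0$ and performs, for
$k\ge1$,
\begin{equation}\label{eq:alg}
 y_{k+1}=\prox_{\mu_{k+1}h}\big(\prox_{\mu_{k+1}f}(x_k)\big),\qquad
 x_{k+1}=y_{k+1}+\frac{\beta_k-1}{\beta_{k+1}}\,(y_{k+1}-y_k).
\end{equation}
We have $\beta_1>1$ and $\frac12\le\beta_{k+1}-\beta_k\le1$, and for $k\ge1$,
\begin{equation}\label{eq:beta}
 \beta_k^2-\beta_k=\beta_{k-1}^2,\qquad \frac{k+1}2\le\beta_k\le k\beta_1 .
\end{equation}
Put $u_k=\beta_kx_k-(\beta_k-1)y_k-x^*$. Then $u_1=x_1-x^*$, and the momentum step
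gives
\begin{equation}\label{eq:u}
 u_{k+1}=\beta_ky_{k+1}-(\beta_k-1)y_k-x^*=u_k+\beta_k(y_{k+1}-x_k).
\end{equation}

\begin{lemma}[Optimality gap]\label{lem:energy}
Let $(\mu_k)_{k\ge1}$ be any positive nonincreasing sequence. For $T\ge2$,
\[
 2\mu_T\beta_{T-1}^2\big(F(y_T)-F^*\big)\le
 \|u_1\|^2+2\mu_2\beta_0^2\,\Phi_{\mu_1}(x_1)+L^2\sum_{k=1}^{T-1}\beta_k\mu_{k+1}^2 .
\]
\end{lemma}

The proof is in Section~\ref{sec:proofs}. From now on we use the coupled rule
of~\cite{RGM},
\begin{equation}\label{eq:rule}
 \mu_k=\max\Big\{\frac{\mu_{k-1}}{d_k},\,c\Big\},\qquad
 d_k=\frac{3\beta_k^2}{\beta_{k-1}^2}-1>2 .
\end{equation}
Here $\mu_0>0$. We take $\mu_0\ge c$, since a smaller value produces the same
iterates as $\mu_0=c$. For $x_1\in\operatorname{dom}h$, the constant in
\cite[Theorem~3.3]{RGM} is
\[
 E=\|u_1\|^2+\mu_1\beta_0^2\delta_1+\tfrac32L^2\mu_1(\mu_0-\mu_1)\beta_0^2,
 \qquad \delta_1=f_{\mu_1}(x_1)+h(x_1)-F^*.
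\]

\begin{theorem}[Global sublinear convergence]\label{thm:global}
Let $\eps>0$ and $c=\eps/L^2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=9mm]
\item If $\mu_1\ge2c$, then $F(y_T)-F^*\le\eps$ for every $T\ge2L\sqrt E/\eps$.
\item If $\mu_1<2c$, then every step of \eqref{eq:alg} uses the parameter $c$, and
$F(y_T)-F^*\le\eps$ for every $T\ge2$ with $T^2\ge8L^2E/\eps^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\mu_1>c$, then \eqref{eq:rule} gives
$(\mu_0-\mu_1)\beta_0^2=\mu_1(3\beta_1^2-2\beta_0^2)\ge\mu_1\beta_1^2$. As
$\delta_1=\Phi_{\mu_1}(x_1)-\mu_1L^2/2$ and $\beta_0\le\beta_1$, it follows in this
case that
\begin{equation}\label{eq:E}
 E\ge\|u_1\|^2+\mu_1\beta_0^2\,\Phi_{\mu_1}(x_1)+L^2\mu_1^2\beta_1^2 .
\end{equation}

(i) By \eqref{eq:E}, $T\ge2\mu_1/c\ge4$. Since $d_k>2$, we have $2\mu_2\le\mu_1$
and $\mu_{k+1}^2\le c^2+4^{-k}\mu_1^2$. Hence, by \eqref{eq:beta},
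\[
 \sum_{k=1}^{T-1}\beta_k\mu_{k+1}^2
 \le c^2(\beta_{T-1}^2-\beta_0^2)+\mu_1^2\beta_1\sum_{k\ge1}k4^{-k}
 \le c^2\beta_{T-1}^2+\mu_1^2\beta_1^2 .
\]
The right side of Lemma~\ref{lem:energy} is therefore at most
$E+c^2L^2\beta_{T-1}^2$. Using $\mu_T\ge c$ and $\beta_{T-1}\ge T/2$, we get
\[
 F(y_T)-F^*\le\frac\eps2+\frac{2L^2E}{\eps T^2}\le\eps .
\]

(ii) Now $\mu_k=c$ for $k\ge2$, so Lemma~\ref{lem:energy} reads
\[
 F(y_T)-F^*\le\frac\eps2+\frac{D}{2c\beta_{T-1}^2},\qquad
 D=\|u_1\|^2+2c\beta_0^2\Big(\Phi_{\mu_1}(x_1)-\frac{cL^2}2\Big).
\]
We have $D\le2E$, by \eqref{eq:E} if $\mu_1>c$ and by the definition of $E$ if
$\mu_1=c$. Finally, $2E\le c\eps T^2/4\le c\eps\beta_{T-1}^2$.
\end{proof}

Part (i) is the printed bound of~\cite{RGM}. It covers every run in which the
parameter varies, and for fixed $\beta_0,\mu_0$ it covers all
$\eps\le L^2\mu_0/(2d_1)$. In case (ii) the printed bound can fail; see
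Appendix~\ref{app}.

We turn to $c=0$. The conclusion of \cite[Theorem~3.4]{RGM} is that there are
$r>0$ and $\alpha\in(0,1)$ such that every run started within distance $r$ of
$x^*$ has an index $k_0$ with
\begin{equation}\label{eq:linear}
 F(y_k)-F^*\le\alpha^{k-k_0}\big(F(y_{k_0})-F^*\big)\qquad\text{for all }k\ge k_0 .
\end{equation}
Section~\ref{sec:examples} shows that $\infty$-local strong convexity does not
imply this. The following hypotheses do.

\begin{theorem}[Local linear convergence]\label{thm:local}
Let $c=0$ and $g\in\partial h(x^*)$. Suppose that, for some $\sigma>0$ and all $x$
near $x^*$,
\begin{equation}\label{eq:growth}
 f(x)-f(x^*)\ge\sigma\|x-x^*\|^q ,
\end{equation}
where either \textup{(a)} $q=1$ and $\|g\|\le\sigma/63$, or \textup{(b)} $1<q<2$
and $g=0$. Then for all $\beta_0,\mu_0>0$ there are $r,C>0$ such that
$\|x_1-x^*\|\le r$ implies
\[
 \|y_k-x^*\|\le C2^{-k}\quad\text{and}\quad F(y_k)-F^*\le C2^{-k}
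 \qquad(k\ge2).
\]
Moreover, \eqref{eq:linear} holds for every $\alpha\in(\frac12,1)$.
\end{theorem}

\begin{proof}
Translate so that $x^*=0$. Put $s=1/(2-q)\ge1$, $K=63^s$ and $r_k=(a\mu_k)^s$,
with $a$ chosen as follows. In case (a), take $a=\sigma/K$; here convexity extends
\eqref{eq:growth} to all of $\R^n$. In case (b), take $a\in(0,\sigma/K]$ so small
that \eqref{eq:growth} holds for $\|x\|\le Kr_1$. In both cases
$Kr_k=Ka\mu_kr_k^{q-1}\le\sigma\mu_kr_k^{q-1}$.

Let $r=r_1$. We show by induction that $\|y_k\|\le r_k$. For $j\ge1$ we have
$\beta_j>1$, so $\beta_{j+1}/\beta_j<(1+\sqrt5)/2$. Thus $d_{j+1}<7$ and
$r_j\le7^sr_{j+1}$. If the claim holds up to index $k\ge2$, then
\[
 \|x_k\|\le2r_k+r_{k-1}\le(2\cdot7^s+49^s)\,r_{k+1}\le Kr_{k+1},
\]
and $\|x_1\|\le r_1\le Kr_2$ gives the same bound for $k=1$. Write $\mu=\mu_{k+1}$
and $p=\prox_{\mu f}(x_k)$. Since $0$ minimizes $f$, we have $\|p\|\le\|x_k\|$, so
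\eqref{eq:growth} applies at $p$. Together with
$\mu(f(p)-f(0))\le\langle x_k-p,p\rangle$, it yields
\[
 \sigma\mu\|p\|^q+\|p\|^2\le\|x_k\|\,\|p\|\le\sigma\mu\,r_{k+1}^{q-1}\|p\| .
\]
Hence $p=0$ in case (a), and $\|p\|\le r_{k+1}$ in case (b). As
$\prox_{\mu h}(\mu g)=0$, both cases give $\|y_{k+1}\|\le\|p-\mu g\|\le r_{k+1}$.
This completes the induction.

Lemma~\ref{lem:gap}(i) and (iii), with $z=0$, now give
\[
 F(y_k)-F^*\le\frac{\mu_kL^2}2+\frac{K^2r_k^2}{2\mu_k}\qquad(k\ge2).
\]
Both estimates follow, because $s\ge1$ and $\mu_k\le2^{-k}\mu_0$. For
$\alpha>\frac12$, the nonnegative sequence $\alpha^{-k}(F(y_k)-F^*)$, $k\ge2$,
tends to zero. An index $k_0$ at which it is largest satisfies \eqref{eq:linear}.
\end{proof}

\begin{remark}[When the original hypothesis suffices]
Let $f$ be semialgebraic and $\infty$-locally strongly convex at $x^*$, and let
$x^*$ minimize both $f$ and $h$, as it does when $h=0$. The function
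$m(t)=\min_{\|x-x^*\|=t}f(x)-f(x^*)$ is semialgebraic, with $m(t)\le Lt$ and
$m(t)/t^2\to\infty$ as $t\downarrow0$. A semialgebraic function that is positive
for small $t>0$ is asymptotic to $bt^q$ for some $b>0$ and rational
$q$~\cite{DM}. Here necessarily $1\le q<2$, so Theorem~\ref{thm:local} applies
with $g=0$.
\end{remark}

\subsection{Further discussion, limitations, and future direction}
\leavevmode\par

\textbf{Relation to earlier proofs.}
The global argument in~\cite{RGM} uses the unshifted gap, which may be negative.
It adds a correction term fitted to \eqref{eq:rule}, treats the iterations before
and after the floor separately, and needs a lemma on the decay of $\mu_k$. All
three steps disappear here, because $\mu\Phi_\mu$ is nonnegative and nondecreasing
in $\mu$. The deterministic analyses in \cite{TD,BB} rely on finer estimates for
the smoothed function and on slowly decreasing parameters, so they do not cover
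\eqref{eq:rule}.

\textbf{Origin of the ideas.}
Lemma~\ref{lem:energy} is the FISTA argument \cite{BT,CD} applied to the shifted
gap. Estimates of the same type appear in \cite{WB} and \cite[Section~4]{BB}, and
we claim no novelty for the technique. What we add is that it yields the constant
$E$ in a few lines. The estimate for $p$ in Theorem~\ref{thm:local} is the
classical reason why the proximal point method terminates at a sharp minimum and
is superlinear under growth of order below two \cite{R,Lu,Fe}.

\textbf{Limitations and future direction.}
Theorem~\ref{thm:local} requires $x^*$ to minimize $f$ itself, and the number $63$
is not optimized. Our examples concern the rule \eqref{eq:rule} and do not dispute
the numerical results of~\cite{RGM} on particular instances. That paper also
proposes more slowly decaying rules. Lemma~\ref{lem:energy} covers them, but we
have not determined their local behavior.

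\section{Technical proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $p\in\R^n$ and $g\in\partial f(p)$, so that $\|g\|\le L$. Replacing $f$ in
\eqref{eq:moreau} by its minorant $f(p)+\langle g,\cdot-p\rangle$ gives, for all
$z$ and all $\nu>0$,
\begin{equation}\label{eq:minorant}
 f_\nu(z)\ge f(p)+\langle g,z-p\rangle-\frac\nu2\|g\|^2 .
\end{equation}

(i) For the first claim take $p=z$ and $\nu=\mu$. The second follows from
$f_\mu\le f$.

(ii) Take $p=\prox_{\mu f}(z)$ and $g=(z-p)/\mu$. The right side of
\eqref{eq:minorant} equals $f_\mu(z)-\frac{\nu-\mu}2\|g\|^2$, which is at least
$f_\mu(z)-\frac{\nu-\mu}2L^2$.

(iii) Let $p=\prox_{\mu f}(x)$ and add the inequalities
\begin{align*}
 2\mu f_\mu(y)&\le2\mu f(p)+\|y-p\|^2,\\
 2\mu f(p)+\|z-p\|^2&\le2\mu f_\mu(z)+\|x-z\|^2,\\
 2\mu h(y)+\|y-p\|^2+\|y-z\|^2&\le2\mu h(z)+\|z-p\|^2 .
\end{align*}
The first follows from \eqref{eq:moreau}. The second is \eqref{eq:minorant} with
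$\nu=\mu$ and $g=(x-p)/\mu$. The third holds because $y$ minimizes the
$2$-strongly convex function $2\mu h+\|\cdot-p\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Fix $k\ge1$, and put $\mu=\mu_{k+1}$ and $z=(1-1/\beta_k)y_k+x^*/\beta_k$. Then
$\beta_k(x_k-z)=u_k$, and $\beta_k(y_{k+1}-z)=u_{k+1}$ by \eqref{eq:u}. Convexity,
\eqref{eq:beta} and Lemma~\ref{lem:gap}(i) give
$\beta_k^2\Phi_\mu(z)\le\beta_{k-1}^2\Phi_\mu(y_k)+\beta_k\mu L^2/2$. Multiply
Lemma~\ref{lem:gap}(iii) by $\beta_k^2$ and use $\Phi_\mu\le\Phi_{\mu_k}$ to obtain
\[
 2\mu_{k+1}\beta_k^2\,\Phi_{\mu_{k+1}}(y_{k+1})+\|u_{k+1}\|^2
 \le2\mu_{k+1}\beta_{k-1}^2\,\Phi_{\mu_k}(y_k)+\|u_k\|^2+L^2\beta_k\mu_{k+1}^2 .
\]
For $k\ge2$, enlarge the first factor $\mu_{k+1}$ on the right to $\mu_k$, which is
allowed because $\Phi_{\mu_k}\ge0$. The inequalities for $k=1,\dots,T-1$ then
telescope, and $\Phi_{\mu_T}\ge F-F^*$ finishes the proof.
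\end{proof}

\section{Counterexamples}\label{sec:examples}

In this section $n=1$, $c=0$ and $x^*=0$, while $\beta_0,\mu_0>0$ are arbitrary.
Both examples satisfy the hypotheses of \cite[Theorem~3.4]{RGM}. The first
satisfies \eqref{eq:growth} with $q=1$, and the second has $g=0$. Thus neither
condition of Theorem~\ref{thm:local} can be dropped, even for $\infty$-locally
strongly convex $f$.

\subsection{A sharp problem on which the method stalls}
Let
\begin{equation}\label{eq:ex1}
 f(x)=9|x|+\int_0^{|x|}\min\{\sqrt t,1\}\,dt,\qquad h(x)=-8x .
\end{equation}
The function $f$ is convex and $10$-Lipschitz, and its proximal map is found by
solving a quadratic equation. Its derivative jumps upward at $0$, and
$f''(x)=1/(2\sqrt{|x|})$ for $0<|x|<1$. Hence $f$ is $\infty$-locally strongly
convex at $0$. It also satisfies both growth conditions of
\cite[Remark~3.5]{RGM}. Since $F(0)=0$ and $F(x)\ge|x|$, the origin is the unique
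minimizer.

\begin{proposition}[No local convergence]\label{prop:stall}
For \eqref{eq:ex1}, if $|x_1|\le\mu_2$, then $F(y_k)-F^*\ge y_k\ge\mu_2$ for all
$k\ge2$. In particular, \eqref{eq:linear} fails for every $\alpha\in(0,1)$ and
every $k_0$.
\end{proposition}

\begin{proof}
We have $\partial f(0)=[-9,9]$ and $\prox_{\mu h}(p)=p+8\mu$. Thus $y_2=8\mu_2$,
and \eqref{eq:u} gives $u_2=8\beta_1\mu_2-(\beta_1-1)x_1\ge7\beta_1\mu_2$. Since
$f$ is $10$-Lipschitz, every step satisfies $y_{j+1}-x_j\ge-2\mu_{j+1}$. By
\eqref{eq:u}, \eqref{eq:beta} and $\mu_{j+1}\le2^{1-j}\mu_2$,
\[
 u_k\ge7\beta_1\mu_2-2\beta_1\mu_2\sum_{j\ge2}j\,2^{1-j}=\beta_1\mu_2\ge\mu_2
 \qquad(k\ge2).
\]
By \eqref{eq:u} again, $y_{k+1}$ is a convex combination of $y_k$ and $u_{k+1}$.
The claim follows by induction.
\end{proof}

The argument in~\cite{RGM} bounds a condition number by $1+(\rho\mu_k)^{-1}$,
where $\rho$ is a local modulus of strong convexity. For this to stay bounded, the
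iterates must lie where the modulus is at least of order $1/\mu_k$. That is not
established there, and in \eqref{eq:ex1} it is false.

\subsection{A problem with a single term}
Let $h=0$, and let $f$ be the even function with $f(0)=0$ and
\begin{equation}\label{eq:ex2}
 f'(t)=t\log(e/t)\quad(0<t\le1),\qquad f'(t)=1\quad(t\ge1).
\end{equation}
It is convex and $1$-Lipschitz. It is $\infty$-locally strongly convex at $0$,
because $f''(t)=\log(1/|t|)$ for $0<|t|<1$.

\begin{proposition}[No linear rate]
For \eqref{eq:ex2}, no run with $x_1\ne0$ satisfies \eqref{eq:linear}.
\end{proposition}

\begin{proof}
Suppose one does. Since $f(t)\ge\frac12\min\{t^2,1\}$, the iterates $y_k$ tend to
zero geometrically. For $k\ge2$ put $v_k=y_k-y_{k-1}$ and
$\theta_k=(\beta_{k-1}-1)/\beta_k$, so that $\theta_k>0$ and $\theta_k\to1$. The
iteration reads
\[
 \theta_kv_k=v_{k+1}+\mu_{k+1}f'(y_{k+1}).
\]
Two consecutive zero iterates would force all earlier ones to vanish, so
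$m_k=\sup_{j\ge k}|y_j|$ is positive. Take $k$ so large that $m_k\le1$,
$2\mu_k\le1$ and $\theta_j\ge\frac34$ for $j\ge k$. Since
$v_{j+1}/(\theta_k\cdots\theta_j)\to0$ as $j\to\infty$, iterating the recursion
gives
\[
 |v_k|=\Big|\sum_{j\ge k}\frac{\mu_{j+1}f'(y_{j+1})}{\theta_k\cdots\theta_j}\Big|
 \le\mu_kf'(m_k)\sum_{i\ge1}\Big(\frac23\Big)^i=2\mu_kf'(m_k).
\]
Hence $m_k\le\sum_{j>k}|v_j|\le2\mu_kf'(m_{k+1})$. With $\ell_k=\log(e/m_k)$, this
says
\[
 1\le e^{\ell_{k+1}-\ell_k}\le2\mu_k\ell_{k+1}.
\]
So $\ell_{k+1}\ge2^{k-1}/\mu_0$ for large $k$. But also
$0\le\ell_{k+1}-\ell_k\le\log\ell_{k+1}$, which forces $\ell_{k+1}/\ell_k\to1$.
These two statements are incompatible.
\end{proof}

\appendix
\section{The constant under fixed smoothing}\label{app}

We show that $T\ge2L\sqrt E/\eps$ is not sufficient in
Theorem~\ref{thm:global}(ii), whether the output is taken to be $y_T$ or
$y_{T+1}$. Let $N$ be a large integer, $\eta=1/(40N)$, and
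\[
 f(s,t)=|t|,\qquad h(s,t)=\max\{-7s,\eta s\}-\tfrac t2,\qquad x_1=(-315,\tfrac12).
\]
Take $\beta_0=N$ and $L=\eps=c=\mu_0=1$. Then $x^*=0$, $F^*=0$, every $\mu_k$
equals $1$, and $E\le315^2+1+2205N^2\le(49N)^2$ for large $N$. Thus $T=98N$
satisfies $T\ge2L\sqrt E/\eps$.

The two coordinates evolve independently. The second stays at $\frac12$ and
contributes $\frac14$ to the gap. From here on, $x_k,y_k,u_k$ denote first
coordinates. The step $x_k\mapsto y_{k+1}$ adds $7$ if $x_k\le-7$, subtracts $\eta$
if $x_k\ge\eta$, and returns $0$ otherwise. As $N\to\infty$, the momentum
coefficients tend to $1$, so by continuity
\[
 y_{j+1}\to-315+\tfrac72\,j(j+1)\qquad(0\le j\le9).
\]
In particular $y_9\to-63$, $y_{10}\to0$ and $u_{10}=(63+o(1))N$.

For $k\ge10$ put $A_k=\sum_{j=10}^k\beta_j=\beta_k^2-\beta_9^2$. Since every step
satisfies $y_{k+1}-x_k\ge-\eta$, \eqref{eq:beta} and \eqref{eq:u} give
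\[
 \beta_k^2y_{k+1}-\beta_{k-1}^2y_k=\beta_ku_{k+1}\ge\beta_k(u_{10}-\eta A_k).
\]
Summing over $10\le k\le M$,
\[
 \beta_M^2y_{M+1}\ge\beta_9^2y_{10}+u_{10}A_M
 -\frac\eta2\Big(A_M^2+\sum_{k=10}^M\beta_k^2\Big).
\]
Let $M\in\{T-1,T\}$. As $\beta_{k+1}-\beta_k=\frac12+\mathcal O(1/N)$ uniformly in
$k$, we have $\beta_M=(50+o(1))N$ and $A_M=(2499+o(1))N^2$, and the last sum is
$\mathcal O(N^3)$. Therefore
\[
 \eta\,y_{M+1}\ge\frac1{40}\cdot\frac{2499}{2500}\Big(63-\frac{2499}{80}\Big)-o(1)>0.79
\]
for large $N$. The total gap exceeds $0.79+0.25>\eps$.

\end{document}
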